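\documentclass[a4paper,reqno]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amssymb,amsmath,mathrsfs}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\SC}{\mathscr{S}^{1,1}_{\mu,L}}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title[The kinetic energy restart]{The kinetic energy restart: superlinear convergence in the plane and failure in dimension three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A particle is released at rest in a strongly convex potential, moves without friction, and is stopped when its kinetic energy reaches a maximum. In one dimension this finds the minimizer at once. In higher dimension it was not known whether the maximum is ever reached. We settle this question in every dimension. In the plane the restart occurs within time $2\pi/\sqrt\mu$, where $\mu$ is the constant of strong convexity, and the restarted method converges globally. If the Hessian at the minimizer has condition number larger than $9$, the convergence is faster than every exponential, from every starting point. The threshold $9$ is sharp. In every dimension $n\geq3$ we construct a strongly convex function with Lipschitz gradient on which the kinetic energy increases forever, so that the method never restarts and does not converge. We also bound the restart time independently of the dimension for quadratic functions, and for the mean dissipation criterion of Scagliotti and Colli Franzone.
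\end{abstract}

\maketitle

\section{Introduction}

Restarting is a standard way of using inertia in convex optimization when the constant of strong convexity is unknown (see \cite{OC}, \cite{SBC}). We study its simplest form, in which the restarts are the only source of dissipation. The problem is
\[
\min_{x\in\R^n}f(x),
\]
where $f$ belongs to the class $\SC$ of $\mu$-strongly convex functions with $L$-Lipschitz gradient. We write $x^*$ for the minimizer and $f^*=f(x^*)$. Given $x_0\neq x^*$, consider
\begin{equation}\label{eq:ode}
\ddot x+\nabla f(x)=0,\qquad x(0)=x_0,\qquad \dot x(0)=0 .
\end{equation}
The kinetic energy $E_K(t)=\frac12|\dot x(t)|^2$ equals the decrease $f(x_0)-f(x(t))$ of the objective. It is therefore natural to wait until $E_K$ stops growing, set the velocity to zero, and repeat.

Teel, Poveda and Le \cite{TPL} analyzed this procedure. Their algorithm also has a timer that can force a restart, and their linear rate assumes a uniform upper bound on the restart time. For quadratic functions they obtained the bound $2n\pi/\sqrt\mu$. Scagliotti and Colli Franzone \cite{SCF} proved that for $n=1$ the minimizer is reached at the first restart, within time $\pi/(2\sqrt\mu)$. For $n\geq2$ they left open whether $E_K$ can grow forever. This difficulty led them to maximize the mean dissipation $E_K(t)/t$ instead.

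Later work on conservative dynamics has avoided the question by prescribing the duration of the arcs. Fu and Wibisono \cite{FW} draw it at random, while Wang, Srinivasan, Fu, Mitra, Wilson and Wibisono \cite{W} fix it and average the trajectory. Both obtain the rate $e^{-c\sqrt\mu\,t}$ when $\mu$ is known. For Nesterov's damped method, the non-occurrence of the gradient restart is studied in \cite{BCLS}.

In this paper we answer the question of \cite{SCF}. We call $T>0$ a \emph{kinetic restart time} if
\begin{equation}\label{eq:adm}
\dot E_K\geq0\ \text{ on }[0,T],\qquad \dot E_K(T)=0 .
\end{equation}
This covers both the first positive critical point and the first local maximizer of $E_K$. Our convergence results hold for any choice of such times. Since $\dot E_K(t)=t|\nabla f(x_0)|^2+o(t)$, the number
\[
t_K=\sup\{T:\ \dot E_K\geq0\text{ on }[0,T]\}
\]
is positive. When it is finite, it is the largest kinetic restart time. We denote by $\tilde x$ the curve produced by the restarted method. If a restart occurs at $x^*$, the curve remains there.

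\begin{theorem}\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(i)] Let $n=2$ and $f\in\SC$. For every $x_0\ne x^*$ we have $t_K\leq2\pi/\sqrt\mu$, and
\begin{equation}\label{eq:lin}
f(\tilde x(t))-f^*\leq2\exp\Big(-\frac{\mu t}{90\sqrt L}\Big)\,(f(x_0)-f^*)\qquad\text{for all }t\geq0 .
\end{equation}
\item[(ii)] Assume in addition that $\nabla f$ is differentiable at $x^*$, and that the eigenvalues of $\nabla^2f(x^*)$ satisfy $\lambda_2>9\lambda_1$. Then, for every starting point,
\[
\lim_{t\to\infty}e^{Mt}\big(f(\tilde x(t))-f^*\big)=0\qquad\text{for every }M>0 .
\]
The number $9$ cannot be replaced by a smaller one.
\item[(iii)] There is a constant $\kappa_0$ with the following property. If $n\geq3$ and $L/\mu\geq\kappa_0$, there exist $f\in\SC$ and $x_0\in\R^n$ such that the solution of \eqref{eq:ode} satisfies
\[
\dot E_K(t)>0\quad\text{for every }t>0,\qquad \inf_{t\geq0}f(x(t))>f^* .
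\]
\end{enumerate}
\end{theorem}

Thus the assumption of \cite{TPL} holds for all strongly convex functions with Lipschitz gradient if and only if $n\leq2$.

In Section~\ref{sec:plane} we prove (i), by showing that two planar trajectories with the same energy must meet within a fixed time. This is a mechanical analogue of Frankel's intersection theorem \cite{Fr}, and of the bounds of Toponogov and of Vaigant and Matukevich on the length of a simple geodesic on a convex surface (see \cite{VM}). Those results suggested the statement. The proof is a two-point maximum principle, a technique familiar from \cite{Hu}. In the same section we treat quadratic functions in any dimension.

In Section~\ref{sec:super} we prove (ii). The closest phenomenon known to us is the superlinear convergence of the Barzilai--Borwein method on planar quadratics \cite{BB}. Section~\ref{sec:3d} contains the construction for (iii). In Section~\ref{sec:mmd} we compare the outcome with the mean dissipation criterion.

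\section{Two-dimensional case and quadratic functions}\label{sec:plane}

The bound on the restart time rests on the following result.

\begin{proposition}\label{prop:meet}
Let $f:\R^2\to\R$ be in $\SC$. Let $x,y:\R\to\R^2$ be solutions of $\ddot x+\nabla f(x)=0$ with the same total energy. Then $x(t)=y(s)$ for some $t,s$ with $|t|+|s|\leq\pi/\sqrt\mu$.
\end{proposition}

\begin{proof}
Suppose not. By compactness, there is $0<\omega<\sqrt\mu$ such that $d(t,s)=|x(t)-y(s)|$ is positive, hence of class $C^2$, on the square $\{|t|+|s|\leq\pi/\omega\}$. The function
\[
W(t,s)=\cos\omega t+\cos\omega s
\]
is positive inside the square and vanishes on its boundary. So $d/W$ attains its minimum $m>0$ at an interior point $(t,s)$. There $d-mW$ vanishes and has a local minimum. From now on everything is evaluated at this point.

Let $e=(x-y)/d$, let $e^\perp$ be a unit vector orthogonal to $e$, and set
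\[
A=\frac{f(x)-f(y)}{d},\qquad B=\frac{m\omega^2}{2}(\cos\omega t-\cos\omega s).
\]
The first-order conditions are $\dot x\cdot e=-m\omega\sin\omega t$ and $\dot y\cdot e=m\omega\sin\omega s$. Since $d=mW$, they give $(\dot y\cdot e)^2-(\dot x\cdot e)^2=2dB$. The equality of the energies gives $|\dot y|^2-|\dot x|^2=2dA$. Hence
\begin{equation}\label{eq:tang}
(\dot y\cdot e^\perp)^2-(\dot x\cdot e^\perp)^2=2d(A-B).
\end{equation}
Let $(\alpha,\beta)=(\dot y\cdot e^\perp,\dot x\cdot e^\perp)$ if this vector is not zero, and $(\alpha,\beta)=(1,1)$ otherwise. In both cases \eqref{eq:tang} yields
\begin{equation}\label{eq:sign}
(A-B)(\alpha^2-\beta^2)\geq0 .
\end{equation}
Moreover $\alpha\dot x-\beta\dot y$ is parallel to $e$. This is where the dimension is used.

We denote by primes the derivatives in the direction $(\alpha,\beta)$. Strong convexity gives $\nabla f(x)\cdot e\geq A+\mu d/2$ and $\nabla f(y)\cdot e\leq A-\mu d/2$. Therefore
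\[
d''=-\alpha^2\nabla f(x)\cdot e+\beta^2\nabla f(y)\cdot e\leq-A(\alpha^2-\beta^2)-\frac{\mu d}{2}(\alpha^2+\beta^2).
\]
On the other hand,
\[
mW''=-m\omega^2(\alpha^2\cos\omega t+\beta^2\cos\omega s)=-B(\alpha^2-\beta^2)-\frac{\omega^2d}{2}(\alpha^2+\beta^2).
\]
By \eqref{eq:sign} and $\omega^2<\mu$ we obtain $(d-mW)''<0$, which is impossible at a local minimum.
\end{proof}

\begin{remark}
The constant in Proposition~\ref{prop:meet} is sharp. It is attained for $f(x)=\frac\mu2|x|^2$ by two solutions that start at rest from opposite points.
\end{remark}

We also need an estimate for a single arc, valid in every dimension.

\begin{lemma}\label{lem:arc}
Let $f:\R^n\to\R$ be in $\SC$, and let $T$ be a kinetic restart time. Then
\[
T\geq\sqrt{2/L},\qquad E_K(T)\geq\frac{\mu T^2}{3(2+\mu T^2)}\,(f(x_0)-f^*).
\]
\end{lemma}

\begin{proof}
Let $v=\dot x(T)\neq0$. We have $\nabla f(x(T))\cdot v=0$, and $|\dot x|\leq|v|$ on $[0,T]$. Thus
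\[
|v|^2=\int_0^T\big(\nabla f(x(T))-\nabla f(x(s))\big)\cdot v\,ds\leq\tfrac12LT^2|v|^2,
\]
which is the first inequality.

For the second we use the virial inequality, as in \cite[Lemma~2]{W}. For every $z\in\R^n$, convexity gives
\[
\tfrac12\tfrac{d^2}{dt^2}|x-z|^2=2E_K-\nabla f(x)\cdot(x-z)\leq3E_K-f(x_0)+f(z).
\]
Integrating twice, we find
\begin{equation}\label{eq:virial}
|x(t)-z|^2+t^2(f(x_0)-f(z))\leq|x_0-z|^2+6\int_0^t(t-s)E_K(s)\,ds .
\end{equation}
Take $z=x_0+\theta(x^*-x_0)$ with $\theta=\mu T^2/(2+\mu T^2)$. By strong convexity, $f(x_0)-f(z)\geq\theta(f(x_0)-f^*)+\frac\mu2\theta(1-\theta)|x_0-x^*|^2$. With our choice of $\theta$ this reads
\begin{equation}\label{eq:z}
T^2(f(x_0)-f(z))-|x_0-z|^2\geq T^2\theta\,(f(x_0)-f^*).
\end{equation}
For $t=T$ the last term of \eqref{eq:virial} is at most $3T^2E_K(T)$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
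Suppose that $E_K$ is non-decreasing on $[0,T]$ with $T>2\pi/\sqrt\mu$. The solution $x$ of \eqref{eq:ode} is even. We apply Proposition~\ref{prop:meet} to $x$ and $y=x(\cdot+T/2)$, and we set $t_1=|t|$ and $t_2=s+T/2$. Then $0\leq t_1<t_2<T$ and $x(t_1)=x(t_2)$.

It follows that $E_K(t_1)=E_K(t_2)$, so $E_K$ is a positive constant on $[t_1,t_2]$. On this interval $x$ moves along a level curve of $f$, and
\[
\dot x=\pm\sqrt{2E_K}\;\nabla f(x)^\perp/|\nabla f(x)| ,
\]
where the sign is constant by continuity. Hence $\dot x(t_1)=\dot x(t_2)$. By uniqueness, $x$ is periodic with constant positive kinetic energy. This contradicts $\dot x(0)=0$, and so $t_K\leq2\pi/\sqrt\mu$.

Since $3(2+4\pi^2)<125$, Lemma~\ref{lem:arc} shows that a complete arc of duration $T$ multiplies $f-f^*$ by at most $1-\mu T^2/125\leq\exp(-\mu T/(90\sqrt L))$. The arcs completed by time $t$ have total duration at least $t-2\pi/\sqrt\mu$, and $f(\tilde x(\cdot))$ is non-increasing. This gives \eqref{eq:lin}.
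\end{proof}

For quadratic functions the dimension plays no role. The next result removes the factor $2n$ from the bound of \cite{TPL}.

\begin{proposition}\label{prop:quad}
If $f:\R^n\to\R$ is quadratic and $\mu$-strongly convex, then $t_K<\pi/\sqrt\mu$.
\end{proposition}

\begin{proof}
We rescale time so that $\mu=1$. In a basis of eigenvectors, $\dot E_K(t)=\sum_ic_i\sin2\omega_it$ with $c_i\geq0$ and $\omega_i\geq1$. For $\omega>1$ we have
\[
\int_0^\pi\sin^2t\,\sin2\omega t\,dt=-\frac{\sin^2\pi\omega}{2\omega(\omega^2-1)}\leq0,
\]
and for $\omega=1$ the integral is zero. Thus $\int_0^\pi\dot E_K(t)\sin^2t\,dt\leq0$. Since $\dot E_K(t)>0$ for small $t>0$, it must be negative somewhere in $(0,\pi)$.
\end{proof}

\section{Superlinear convergence in the plane}\label{sec:super}

We first consider $q(x)=\frac12(x_1^2+\omega^2x_2^2)$. When one mode carries most of the energy, the restart nearly cancels that mode. We show that for $\omega>3$ the imbalance between the two modes grows geometrically.

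\begin{lemma}\label{lem:super}
Let $\omega>3$, $\tau=3\pi/(4\omega)$ and $\vartheta=(1+\cos2\tau)^{-1}<1$. For every starting point $x^{(0)}$, the point $x^{(m)}$ reached after $m$ restarts satisfies
\[
q(x^{(m)})\leq\delta_m\,q(x^{(0)}),\qquad \delta_m:=(2\omega)^m\vartheta^{m(m-2)/4}.
\]
\end{lemma}

\begin{proof}
Let $e_1=\frac12x_1^2$ and $e_2=\frac12\omega^2x_2^2$ at the beginning of an arc. If $e_1e_2=0$, the arc ends at the origin, and we set $Q=0$. Otherwise we set $\sigma=\omega e_2/e_1$ and $Q=\min\{\sigma,1/\sigma\}$. Then
\[
\dot E_K(t)=e_1(\sin2t+\sigma\sin2\omega t).
\]
We mark with a prime the values at the restart time $T$. Thus $e_1'=e_1\cos^2T$, $e_2'=e_2\cos^2\omega T$, and
\begin{equation}\label{eq:T}
\sin T\cos T=-\sigma\sin\omega T\cos\omega T .
\end{equation}
If $T\geq\tau$, the condition $\dot E_K(\tau)\geq0$ gives
\begin{equation}\label{eq:sigma}
\sigma\leq\sin2\tau<1 .
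\end{equation}

\emph{Short arcs: $T<\pi/\omega$.} Here $\sin2T>0$, so $\omega T>\pi/2$ by \eqref{eq:T}. We claim that $T\leq\tau$. If $T=\tau+u$ with $0<u<\pi/(4\omega)$, then \eqref{eq:sigma} gives
\[
\dot E_K(T)/e_1=\sin(2\tau+2u)-\sigma\cos2\omega u\geq\sin2\tau\,(\cos2u-\cos2\omega u)>0,
\]
a contradiction. Hence $\cos^2\omega T\leq\frac12\leq\sin^2\omega T$. Using \eqref{eq:T}, we obtain
\[
\frac{\sigma'}{\sigma}=\frac{\cos^2\omega T}{\cos^2T}\leq\frac1{2\cos^2\tau}=\vartheta,\qquad
\sigma\sigma'=\frac{\sin^2T}{\sin^2\omega T}\leq1-\cos2\tau\leq\vartheta .
\]
Therefore $Q'=\sigma'\leq\vartheta Q$. If $\sigma\geq1$, then $q'=e_1'(1+\sigma'/\omega)\leq2e_1\leq2\omega Qq$. If $\sigma<1$, then $Q=\sigma\geq\sin2T\geq\sin(\pi/\omega)\geq2/\omega$, and again $q'\leq q\leq2\omega Qq$.

\emph{Long arcs: $T\geq\pi/\omega$.} Now \eqref{eq:sigma} holds. We have $T>\pi/4$, since otherwise $\dot E_K(T-\pi/\omega)<\dot E_K(T)=0$. We also have $T<3\pi/4$, since $\dot E_K$ is negative at the zero of $\sin2\omega t$ that lies in $(\frac\pi2,\frac\pi2+\frac\pi{2\omega}]$. So $\cos2T<0$.

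By \eqref{eq:T} and \eqref{eq:sigma}, $|\sin2T|\leq|\sin2\omega T|$. Hence $|\cos2\omega T|\leq-\cos2T$, which gives $\sin^2\omega T\leq\sin^2T$. Then \eqref{eq:T} yields $\cos^2T\leq\sigma^2\cos^2\omega T$, that is,
\[
e_1'\leq\sigma\omega e_2' .
\]
So either $Q'=0$ or $\sigma'\geq1/\sigma>1$. In the second case the next arc is short, by \eqref{eq:sigma}. In both cases $Q'\leq Q$ and $q'\leq(\omega+1)e_2\leq2Qq$.

We have shown that $Q_j\leq\vartheta^{\lfloor j/2\rfloor}$ after $j$ restarts, and that $q(x^{(j+1)})\leq2\omega Q_j\,q(x^{(j)})$. Since $\sum_{j<m}\lfloor j/2\rfloor\geq m(m-2)/4$, the proof is complete.
\end{proof}

By Proposition~\ref{prop:quad}, on these quadratics the error is $O(e^{-ct^2})$ for some $c>0$. The following example shows that the hypothesis on $\omega$ is needed.

\begin{example}\label{ex:nine}
Let $1<\omega<3$, and start from a point with $\sigma=1$. Then
\[
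\dot E_K(t)=2e_1\sin((\omega+1)t)\cos((\omega-1)t).
\]
The first positive zero is $T=\pi/(\omega+1)$, and the sign changes there. So $T$ is the only kinetic restart time. Since $\cos\omega T=-\cos T\neq0$, we get $\sigma'=1$. Every arc has duration $T$ and multiplies $q$ by $\cos^2T$, so the convergence is exactly linear.
\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
After an isometry and a rescaling of time, we may assume that $x^*=0$, $f^*=0$ and $\nabla f(x)=\nabla q(x)+o(|x|)$, with $\omega>3$. Let $x^{(j)}$ be the restart points. We may assume that none of them is zero. By (i) they tend to zero. We claim that, for every fixed $m$,
\begin{equation}\label{eq:limsup}
\ell:=\limsup_{j\to\infty}\frac{f(x^{(j+m)})}{f(x^{(j)})}\leq\delta_m .
\end{equation}
Assume $\ell>0$, and take a subsequence along which the ratio tends to $\ell$. Let $r_j=|x^{(j)}|$ and $f_j(y)=f(r_jy)/r_j^2$. Then $f_j\to q$ in $C^1$ on bounded sets. The $m$ arcs that follow $x^{(j)}$, divided by $r_j$, are arcs of the method for $f_j$. Their durations lie in $[\sqrt{2/L},2\pi/\sqrt\mu]$.

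Along a further subsequence the durations and the points $x^{(j)}/r_j$ converge. By continuous dependence, the arcs converge in $C^2$ to $m$ consecutive arcs for $q$. None of these starts at the origin, because $\ell>0$. Condition \eqref{eq:adm} passes to the limit, so Lemma~\ref{lem:super} gives \eqref{eq:limsup}.

From \eqref{eq:limsup} we get $\limsup_jj^{-1}\log f(x^{(j)})\leq m^{-1}\log\delta_m$, and the right-hand side tends to $-\infty$ as $m\to\infty$. At least $\lfloor\sqrt\mu\,t/(2\pi)\rfloor$ restarts occur by time $t$, which proves the convergence statement. The sharpness of the threshold follows from Example~\ref{ex:nine}.
\end{proof}

\section{Three-dimensional case}\label{sec:3d}

In the plane a long trajectory has to cross itself. In $\R^3$ it can pass just inside its previous turn instead. We construct a trajectory that does so infinitely often while it approaches a closed orbit. We first allow a non-zero initial velocity.

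\begin{proposition}\label{prop:tail}
There exist a strongly convex function $f_1:\R^3\to\R$ with Lipschitz gradient, a solution $y:[0,\infty)\to\R^3$ of $\ddot y+\nabla f_1(y)=0$, and $c>0$, such that for every $t\geq0$
\begin{equation}\label{eq:tail}
\nabla f_1(y(t))\cdot\dot y(t)<0,\qquad \dot y(0)\cdot(y(t)-y(0))\geq c\,|y(t)-y(0)| .
\end{equation}
As $t\to\infty$, the solution accumulates at every point of a closed curve.
\end{proposition}

We postpone the proof. The second condition in \eqref{eq:tail} leaves room for a stiff spring behind $y(0)$, which launches the particle from rest and is never touched again.

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
Let $P=y(0)$, $v_0=\dot y(0)$ and $e_0=v_0/|v_0|$. By \eqref{eq:tail} there are a small closed spherical cap $\Sigma$ centered at $e_0$ and a ball $U$ centered at $P$ such that, for every $e\in\Sigma$,
\[
e\cdot(y(t)-P)\geq0\quad\text{for }t\geq0,\qquad \nabla f_1\cdot e<0\quad\text{on }U .
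\]
For $e\in\Sigma$ and large $\Lambda>0$ we set
\[
f(x)=f_1(x)+\tfrac12\Lambda^2\max\{(P-x)\cdot e,0\}^2 .
\]
Then $y$ is a trajectory for $f$ as well, and we continue it to negative times. By conservation of energy its speed is bounded independently of $e$ and $\Lambda$. So $y(t)\in U$ for $-\pi/\Lambda\leq t\leq0$.

The function $d(t)=(P-y(t))\cdot e$ has $d(0)=0$ and $\dot d(0)<0$. On the above interval, as long as $d\geq0$, it satisfies
\begin{equation}\label{eq:depth}
\ddot d+\Lambda^2d=\nabla f_1(y)\cdot e<0 .
\end{equation}
By Sturm comparison, $\dot d$ has a largest negative zero $-\tau(e)$, with $\tau(e)\leq\pi/(2\Lambda)$. This zero is simple, so it depends continuously on $e$. Let
\[
b(e)=v_0+\int_{-\tau(e)}^0\nabla f_1(y(t))\,dt=v_0+O(1/\Lambda).
\]
For large $\Lambda$, the continuous map $e\mapsto b(e)/|b(e)|$ sends $\Sigma$ into itself. By Brouwer's theorem it has a fixed point $e=e_0+O(1/\Lambda)$, which we now use. The vector $\dot y(-\tau)$ differs from $b(e)$ by a multiple of $e$, so it is parallel to $e$. It is also orthogonal to $e$, because $\dot d(-\tau)=0$. Hence $\dot y(-\tau)=0$.

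Let $t=-\tau+\theta$ with $0<\theta\leq\tau$. The component of $\dot y(t)$ orthogonal to $e$ is $O(\theta)$, uniformly in $\Lambda$. By \eqref{eq:depth},
\[
\dot y(t)\cdot e=\Lambda d(-\tau)\sin\Lambda\theta+O(\theta).
\]
Taking $\theta=\tau$ shows that $\Lambda d(-\tau)\geq|v_0|/2$. So $\dot y(t)\cdot e\geq|v_0|\Lambda\theta/4$ and $\dot y(t)/|\dot y(t)|\in\Sigma$, when $\Lambda$ is large. Consequently
\[
\dot E_K=-\nabla f_1(y)\cdot\dot y+\Lambda^2d\;e\cdot\dot y>0\qquad\text{on }(-\tau,0].
\]
For $t\geq0$ we have $\dot E_K>0$ by \eqref{eq:tail}.

We take $x_0=y(-\tau)$. The objective decreases along the solution, which has more than one accumulation point. Hence the limit value is larger than $f^*$. For $n>3$ we add an isotropic quadratic in the remaining variables, and start them at zero. Multiplying $f$ by a positive constant only rescales time, so every pair $\mu,L$ with $L/\mu$ large enough is covered.
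\end{proof}

To prove Proposition~\ref{prop:tail} we prescribe the motion, and then recover the function from its values and gradients along the curve. We need three lemmas.

\begin{lemma}\label{lem:ext}
Let $S\subset\R^n$, $F:S\to\R$ and $G:S\to\R^n$. Assume that there are $c,C>0$ such that, for all $x,y\in S$,
\[
F(y)-F(x)-G(x)\cdot(y-x)\geq c|y-x|^2,\qquad|G(y)-G(x)|\leq C|y-x| .
\]
Then there is a $c$-strongly convex function $f_1$ on $\R^n$, with Lipschitz gradient, such that $f_1=F$ and $\nabla f_1=G$ on $S$.
\end{lemma}

\begin{proof}
We use the extension theorem of \cite{ALM}. It states that data $\bar F,\bar G$ on an arbitrary set extend to a convex function with Lipschitz gradient if, for some $M>0$ and all $x,y$ in the set,
\[
\bar F(y)-\bar F(x)-\bar G(x)\cdot(y-x)\geq\tfrac1{2M}|\bar G(y)-\bar G(x)|^2 .
\]
This holds for $\bar F=F-\frac c2|x|^2$ and $\bar G=G-cx$, with $M=(C+c)^2/c$.
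\end{proof}

The next lemma provides a decaying oscillation $\zeta$ and a decreasing profile $\Phi$ for the objective. We set $I=[\frac12,1]+\pi\Z$ and $J=[\frac14,\frac54]+\pi\Z$.

\begin{lemma}\label{lem:prof}
There are smooth functions $a,\zeta,\Phi:\R\to\R$ such that:
\begin{enumerate}
\item[(a)] $a$ is positive and $\pi$-periodic, $\zeta''+a\zeta=0$, and $\zeta(s+\pi)=-\zeta(s)/4$;
\item[(b)] $\Phi>0$, $\Phi'<0$ and $\Phi(s+\pi)=\Phi(s)/16$;
\item[(c)] outside $I$ we have $a=1/9$ and $\Phi=a\zeta^2/2$;
\item[(d)] the zeros of $\zeta$ are simple, and at each of them $a=1$ and $\Phi''+4\Phi=0$;
\item[(e)] $\zeta(0)=\frac12$, $\zeta'<0$ on $[0,\frac34]$, and $\zeta\leq\frac14$ on $[\frac34,\infty)$.
\end{enumerate}
\end{lemma}

The closed orbit will be a lens with two rounded right angles. Starting next to one of these corners will give the second condition in \eqref{eq:tail}.

\begin{lemma}\label{lem:loop}
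There is $c>0$ such that the following holds for every small $\rho>0$. There is a smooth closed convex curve $\gamma:\R\to\R^2$ of length $\pi$, parametrized by arc length, with curvature $k\geq1$ and outer normal $\nu$, such that, with $b(s,u)=\nu(s)\cdot(\gamma(s)-\gamma(u))$:
\begin{enumerate}
\item[(a)] $\gamma(s)=(\sin s,-\cos s)$ on $[0,\frac32]$, and everywhere $|\gamma|\leq1$ and $\gamma_1\geq-4\rho$;
\item[(b)] $b(s,u)\geq\frac12|\gamma(u)-\gamma(s)|^2$ and $|\gamma(u)-\gamma(s)|\geq c\operatorname{dist}(u-s,\pi\Z)$;
\item[(c)] $|\gamma'(s)\cdot(\gamma(u)-\gamma(s))-(u-s)|\leq2b(s,u)$ whenever $|u-s|\leq\frac12$.
\end{enumerate}
\end{lemma}

These two lemmas are proved in Appendices~\ref{app:prof} and~\ref{app:loop}.

\begin{proof}[Proof of Proposition~\ref{prop:tail}]
Let $\eps$ and $\rho$ be small. In Steps 1--3 the constants $c$, $C$, and those implicit in $O(\cdot)$, do not depend on $\eps$, on $\rho$, or on the points considered.

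\smallskip
\emph{Step 1: the motion and its acceleration.} Let $\eta=\Phi-a\zeta^2/2$. This function vanishes outside $I$ and is positive at the zeros of $\zeta$. Define
\[
r=\eps^2\eta,\qquad z=\eps\zeta,\qquad w=\gamma+r\nu,\qquad X=(w,z)\in\R^3,
\]
and
\[
p=r+\tfrac12r^2,\qquad F=p+\tfrac12az^2=\eps^2\Phi+\tfrac12\eps^4\eta^2 .
\]
Write $\eps_s=\eps\,4^{-s/\pi}$. Then $z$ and its derivatives are $O(\eps_s)$, while $r$ and its derivatives are $O(\eps_s^2)$. By Lemma~\ref{lem:prof}(b), $F'<0$ on $[0,\infty)$ when $\eps$ is small.

Let $y(t)=X(s(t))$, where $s(0)=0$ and $\dot s=\sqrt{1-2F}/|X'|$. We regard $\dot s$, $\ddot s$ and $G:=-\ddot y$ as functions of $s\geq0$. Since $\frac12|\dot y|^2=\frac12-F$, we have $G\cdot X'=F'$. Moreover $r$ vanishes wherever $k\neq1$, so $|X'|^2=(1+r)^2+r'^2+z'^2$. It follows that
\begin{equation}\label{eq:sdot}
\dot s^2=1-\eps^2(2\Phi+2\eta+\zeta'^2)+O(\eps_s^4),\qquad\ddot s=O(\eps_s^2).
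\end{equation}

On $J$ the curve $\gamma=\nu$ is a fixed arc of the unit circle. Using a radial cut-off, we choose a smooth positive function $\hat a$ on $\R^2$, independent of $\eps$ and $\rho$, with two properties. It equals $a(s)$ at $\lambda\gamma(s)$, for $s\in J$ and $\lambda$ near $1$. It equals $1/9$ outside a small neighborhood of $\gamma(I)$. We set $V(w,z)=\frac12\hat a(w)z^2$, so that $F=p+V(X)$. We define the remainder $g$ by
\begin{equation}\label{eq:split}
G=\nabla V(X)+(N,0)+g,\qquad N(s)=\begin{cases}w(s)&\text{if }s\in J,\\ \dot s^2k(s)\nu(s)&\text{if }s\notin J.\end{cases}
\end{equation}
In both cases $N\cdot w'=p'$, and therefore
\begin{equation}\label{eq:orth}
g\cdot X'=0 .
\end{equation}

Let $g_\tau,g_\nu,g_3$ be the components of $g$ along $\gamma'$, $\nu$ and the vertical axis. By \eqref{eq:sdot} and $z''=-az$,
\[
g_3=az(\dot s^2-1)-z'\ddot s=O(\eps_s^3).
\]
Outside $J$ we have $g_\nu=0$. On $J$, polar coordinates give
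\[
g_\nu=(1+r)(\dot s^2-1)-r''\dot s^2-r'\ddot s=-\eps^2(\eta''+2\eta+2\Phi+\zeta'^2)+O(\eps_s^4).
\]
At a zero of $\zeta$ we have $\eta=\Phi$ and $\eta''=\Phi''-\zeta'^2$. So the coefficient of $\eps^2$ vanishes there, by Lemma~\ref{lem:prof}(d). Since the zeros are simple, the scaling relations give $g_\nu=O(\eps_s|z|+\eps_s^4)$. Finally, \eqref{eq:orth} reads $(1+r)g_\tau=-r'g_\nu-z'g_3$. We conclude that
\begin{equation}\label{eq:g}
|g(s)|\leq C\eps\,\delta(s),\qquad\text{where }\delta(s):=|z(s)|+\eps_s^2 .
\end{equation}

\smallskip
\emph{Step 2: separation of the turns.} Let $s,u\geq0$ and $\Delta=|X(u)-X(s)|$. Write $u=s+j\pi+h$ with $j\in\Z$ and $|h|\leq\pi/2$. Then
\begin{equation}\label{eq:coord}
|h|+|r(u)-r(s)|\leq C\Delta .
\end{equation}
If $s,u\in J$, this follows from polar coordinates. If $s,u\notin I$, it follows from Lemma~\ref{lem:loop}(b). In the remaining case $|h|\geq\frac14$, and the same lemma gives $\Delta\geq c$.

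We claim that
\begin{equation}\label{eq:sep}
\delta(s)\leq C\Delta\qquad\text{whenever }|u-s|\geq\tfrac12 .
\end{equation}
For $j=0$ this is immediate from \eqref{eq:coord}. For $j\neq0$, by \eqref{eq:coord},
\[
|1-(-4)^{-j}|\,|z(s)|=|z(s)-z(s+j\pi)|\leq\Delta+C\eps|h|\leq C\Delta .
\]
So $|z(s)|\leq C\Delta$, and in the same way $|r(s)|\leq C\Delta$. Since $\zeta$ and $\eta$ have no common zero, $|z(s)|+|r(s)|\geq c\eps_s^2$. This proves \eqref{eq:sep}. In particular $X$ is injective on $[0,\infty)$.

\smallskip
\emph{Step 3: convexity.} By \eqref{eq:split},
\[
F(u)-F(s)-G(s)\cdot(X(u)-X(s))=D_1+D_2-D_3,
\]
where
\begin{align*}
D_1&=V(X(u))-V(X(s))-\nabla V(X(s))\cdot(X(u)-X(s)),\\
D_2&=p(u)-p(s)-N(s)\cdot(w(u)-w(s)),\\
D_3&=g(s)\cdot(X(u)-X(s)).
\end{align*}
In the slab $|z|\leq C\eps$ we have $\partial_z^2V\geq c$, $\nabla_w\partial_zV=O(\eps)$ and $\nabla_w^2V=O(\eps^2)$. Hence
\begin{equation}\label{eq:D1}
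D_1\geq c\,|z(u)-z(s)|^2-C\eps^2|w(u)-w(s)|^2 .
\end{equation}

Next we show that
\begin{equation}\label{eq:D2}
D_2\geq c\,|w(u)-w(s)|^2,\qquad\text{and}\qquad D_2\geq\tfrac12b(s,u)\ \text{ if }s\notin J .
\end{equation}
We have $p\geq\frac12(|w|^2-1)$ everywhere, with equality on $J$. So $D_2\geq\frac12|w(u)-w(s)|^2$ when $s\in J$. When $s\notin J$,
\[
D_2=p(u)+\dot s^2k(s)\big(b(s,u)-r(u)\,\nu(s)\cdot\nu(u)\big).
\]
If $u\notin I$, then $p(u)=r(u)=0$. If $u\in I$, then $b(s,u)\geq c$, while $p(u)$ and $r(u)$ are $O(\eps^2)$. In both cases \eqref{eq:D2} follows from $k\geq1$ and Lemma~\ref{lem:loop}(b).

Finally we show that
\begin{equation}\label{eq:D3}
|D_3|\leq C\eps(\Delta^2+D_2).
\end{equation}
For $|u-s|\geq\frac12$ this follows from \eqref{eq:g} and \eqref{eq:sep}. Let $|u-s|\leq\frac12$, so that $h=u-s$. By \eqref{eq:orth},
\[
D_3=g(s)\cdot R,\qquad R=X(u)-X(s)-hX'(s).
\]
If $s\in J$, then $R=O(h^2)$. Indeed $X'$ is bounded, and $X''$ is bounded within distance $\frac14$ of $J$. If $s\notin J$, then $g_\nu(s)=0$, so only two components of $R$ matter. The vertical one is $O(h^2)$. By Lemma~\ref{lem:loop}(c), the one along $\gamma'(s)$ has absolute value at most $2b(s,u)+|r(u)|\leq4D_2+Ch^2$. Together with \eqref{eq:g} and \eqref{eq:coord}, this gives \eqref{eq:D3}.

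By \eqref{eq:D1}--\eqref{eq:D3} we can fix $\eps$, independently of $\rho$, so that
\begin{equation}\label{eq:conv}
F(u)-F(s)-G(s)\cdot(X(u)-X(s))\geq c\Delta^2\qquad\text{for all }s,u\geq0 .
\end{equation}

\smallskip
\emph{Step 4: choice of $\rho$.} We have
\[
X'(0)\cdot(X(s)-X(0))=w_1(s)+\eps^2|\zeta'(0)|\big(\tfrac12-\zeta(s)\big).
\]
We use Lemmas~\ref{lem:prof}(e) and~\ref{lem:loop}(a). For $0\leq s\leq\frac34$ the right-hand side is at least $s/2$. For $s\geq\frac34$ it is at least $\frac14\eps^2|\zeta'(0)|-4\rho$. We fix $\rho$ so small that this number is positive. Since $X$ is bounded and Lipschitz on $[0,\infty)$, we obtain the second condition in \eqref{eq:tail}.

\smallskip
\emph{Step 5: conclusion.} Now the constants may depend on $\eps$ and $\rho$. We check that $|G(u)-G(s)|\leq C\Delta$. For $|u-s|\leq\frac12$ this follows from \eqref{eq:coord}, because $G'$ is bounded. For $|u-s|\geq\frac12$ we use
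\[
G=\nabla V(X)+((k+r)\nu,0)+O(\delta),
\]
which is a consequence of \eqref{eq:sdot}, \eqref{eq:split} and \eqref{eq:g}. The first two terms change by $O(\Delta)$, by \eqref{eq:coord}. The last one is $O(\Delta)$ at both points, by \eqref{eq:sep}.

In view of \eqref{eq:conv}, Lemma~\ref{lem:ext} gives $f_1$ with $f_1(X)=F$ and $\nabla f_1(X)=G$. Then $\ddot y=-\nabla f_1(y)$ and $\nabla f_1(y)\cdot\dot y=F'\dot s<0$. The solution accumulates at every point of the curve $(\gamma,0)$.
\end{proof}

\begin{remark}
Discarding a null set of starting points does not restore a uniform bound. Indeed,
\[
\frac{\dot E_K(t)}t=\nabla f(x(t))\cdot\frac1t\int_0^t\nabla f(x(s))\,ds
\]
is continuous in $(t,x_0)$ up to $t=0$. For the function of Theorem~\ref{thm:main}(iii) and every $M>0$, there is therefore a non-empty open set of starting points from which no restart occurs before time $M$.
\end{remark}

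\section{Comparison with the mean dissipation criterion}\label{sec:mmd}

The criterion of \cite{SCF} restarts at $t_a=\inf\{t>0:\ t\dot E_K(t)<E_K(t)\}$. This time is finite whenever $f$ is bounded from below and $\nabla f(x_0)\ne0$, because $E_K(t)/t$ is positive and non-decreasing up to $t_a$. For strongly convex functions, \cite{SCF} gives $t_a\leq32L/\mu^{3/2}$, and a bound on the length of the trajectory that grows with $L/\mu$. Both dependences on the conditioning can be removed. By contrast, the trajectory of Section~\ref{sec:3d} has infinite length.

\begin{proposition}\label{prop:mmd}
Let $f:\R^n\to\R$ be convex, with Lipschitz gradient and a minimizer $x^*$. The trajectory produced by the mean dissipation criterion has length at most $C_n|x_0-x^*|$, where $C_n$ depends only on $n$. If $f$ is $\mu$-strongly convex, then $t_a\leq8/\sqrt\mu$.
\end{proposition}

\begin{proof}
Let $T=t_a$ and $x_1=x(T)$. For $s\leq t\leq T$ we have $E_K(s)\leq E_K(t)s/t$. So the last term of \eqref{eq:virial}, which only requires convexity, is at most $t^2E_K(t)$. Hence
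\begin{equation}\label{eq:prox}
|x(t)-z|^2+t^2\big(f(x(t))-f(z)\big)\leq|x_0-z|^2\qquad\text{for all }z\in\R^n,\ t\in[0,T].
\end{equation}
Taking $z=x_1$ and $t=2T/3$ gives
\begin{equation}\label{eq:chord}
\tfrac4{27}T^2E_K(T)\leq|x_1-x_0|^2 .
\end{equation}
The length of the arc is therefore at most $\frac23T\sqrt{2E_K(T)}\leq\sqrt6\,|x_1-x_0|$.

By \eqref{eq:prox}, the restart points satisfy $|x_j-x^*|\leq|x_0-x^*|$ and $|x_j-x_l|\leq|x_i-x_l|$ for $i\leq j\leq l$. A sequence in $\R^n$ with the second property is called self-contracted. By \cite{DDDL}, its length $\sum_j|x_{j+1}-x_j|$ is at most its diameter times a constant depending only on $n$. This proves the first claim.

If $f$ is $\mu$-strongly convex, then $|x_1-x_0|^2\leq8(f(x_0)-f^*)/\mu$. Let $\xi=\mu T^2$. From \eqref{eq:prox} and \eqref{eq:z} we get $E_K(T)\geq\frac{\xi}{2+\xi}(f(x_0)-f^*)$. Then \eqref{eq:chord} gives $\xi^2\leq54(2+\xi)$, and so $\xi<64$.
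\end{proof}

\section{Conclusions}

The behavior of the kinetic energy restart depends on the dimension. On the line it terminates after one arc \cite{SCF}. In the plane it always restarts within time $2\pi/\sqrt\mu$, and it converges superlinearly when the local condition number exceeds $9$. From dimension three on, it may never restart. A safeguard such as the timer of \cite{TPL} or the mean dissipation criterion of \cite{SCF} is therefore needed exactly when $n\geq3$.

We have not determined the best constant in the planar bound, nor the least value of $\kappa_0$. Our counterexample is of class $C^{1,1}$, and the restart is shown to be absent for one starting point. We do not know whether it can be absent on a set of positive measure. All the results concern continuous time.

\appendix

\section{Proof of Lemma~\ref{lem:prof}}\label{app:prof}

\begin{proof}
Near $[1-\pi,\frac12]$ we set $\zeta(s)=\cos((s+\pi)/3)$, which is positive and has negative derivative there. The relation $\zeta(s+\pi)=-\zeta(s)/4$ then defines $\zeta$ near $s=1$. Near $s=\frac34$ we set $\zeta(s)=-4\sin(s-\frac34)$. We have
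\[
\zeta(\tfrac12)\in(0.34,0.36),\qquad\zeta'(\tfrac12)>-\tfrac13,\qquad\zeta(1)\in(-\tfrac14,0),\qquad\zeta'(1)>0 .
\]
On each of the intervals $[\frac12,\frac34]$ and $[\frac34,1]$, the slope of the chord lies strictly between the slopes at the endpoints. After shrinking the neighborhoods, we can therefore join the pieces smoothly, with $\zeta''<0$ on $[\frac12,\frac34)$ and $\zeta''>0$ on $(\frac34,1]$. We extend $\zeta$ to $\R$ by the scaling relation.

The function $\zeta$ is positive on $[\frac12,\frac34)$ and negative on $(\frac34,1]$. So $a=-\zeta''/\zeta$ is smooth, positive and $\pi$-periodic. It equals $1$ near $\frac34$ and $1/9$ outside $I$. On $[\frac34,1]$ the graph of $\zeta$ lies above its tangent at $\frac34$. Thus $-1\leq\zeta\leq0$ on $[\frac34,\frac34+\pi]$, and (e) follows.

Near $[1-\pi,\frac12]+\pi\Z$ we set $\Phi=\zeta^2/18$, which has negative derivative. Since $\zeta(\frac12)^2>\zeta(1)^2$, we can extend $\Phi$ smoothly across $[\frac12,1]$ with $\Phi'<0$. A $C^1$-small modification near $\frac34$, which keeps $\Phi(\frac34)$ fixed, gives $\Phi''(\frac34)=-4\Phi(\frac34)$. We extend $\Phi$ to $\R$ by its scaling relation.
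\end{proof}

\section{Proof of Lemma~\ref{lem:loop}}\label{app:loop}

\begin{proof}
Let $k\geq1$ be smooth and $\frac\pi2$-periodic, with $k=1$ on $[0,\frac\pi2-\rho]$ and $\int_0^{\pi/2}k=\pi$. Let $\gamma$ be the unit-speed curve with curvature $k$ that equals $(\sin s,-\cos s)$ on $[0,\frac\pi2-\rho]$. Then $\gamma'(s+\frac\pi2)=-\gamma'(s)$. So $\gamma$ is $\pi$-periodic with total curvature $2\pi$, and it is convex.

The curve $\gamma$ is within $4\rho$ of the lens formed by the two arcs
\[
(\sin s,-\cos s)\quad\text{and}\quad(1-\sin s,\cos s-1),\qquad0\leq s\leq\tfrac\pi2,
\]
because the tangent vectors agree outside two intervals of length $\rho$. In particular $\gamma_1\geq-4\rho$.

By Blaschke's rolling theorem \cite{Bl}, a closed convex curve with curvature at least $1$ lies in each of the unit disks centered at $\gamma(s)-\nu(s)$. This is the first inequality in (b). For $s=0$ it gives $|\gamma|\leq1$.

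On an interval of length at most $\frac12$ the tangent turns by at most $\frac12+\frac\pi2<\frac{2\pi}3$. Hence $|\gamma(u)-\gamma(s)|\geq\frac12|u-s|$ for $|u-s|\leq\frac12$. For $\operatorname{dist}(u-s,\pi\Z)\geq\frac12$, the second inequality in (b) follows by comparison with the lens, which is a simple closed curve.

Finally, let $\beta(v)\in[0,\frac{2\pi}3]$ be the angle between $\gamma'(v)$ and $\gamma'(s)$, for $v$ between $s$ and $u$. The left-hand side of (c) is the integral of $1-\cos\beta$ over this interval, and $b(s,u)$ is the integral of $\sin\beta$. Since $1-\cos\beta\leq\sqrt3\sin\beta$, we obtain (c).
\end{proof}

\end{document}
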